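\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Ao}{\mathbf{A}^{\!\mathcal{O}}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\Vh}{\widehat{V}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\im}{\mathrm{i}}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{A short proof of consistency and coverage under constrained dependence}
\author{Claude}
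\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of the main result of Aronow, Crawford and Zubizarreta on means of outcomes with a sparse dependency graph: the oracle variance estimator is consistent, and its maximum over compatible graphs yields conservative Wald-type intervals. A single count of correlated pairs gives both the limit of the estimator and the central limit theorem. No normal approximation result is imported, and Stein's equation is not needed. The original statement omits a condition on the individual means and is false without one. We find the necessary and sufficient condition for consistency, which holds whenever the means are equal. We also show that the intervals are valid for arbitrary means if the maximization is constrained only by degrees.\\[1em]
\textbf{Keywords} central limit theorem, dependency graph, oracle estimator, unequal means
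\end{abstract}

\section{Introduction}

A confidence interval for the mean of dependent outcomes requires some knowledge of which outcomes depend on which. In network studies this knowledge is often partial: subjects report how many contacts they have, but few contacts are identified. \citet{acz}, henceforth ACZ, address the problem by maximizing a variance estimator over all dependency graphs \citep{baldi} that agree with the data. Their main result has two parts. The estimator evaluated at the true graph is consistent (their Proposition~1), and the feasible Wald-type intervals have at least nominal asymptotic coverage (their Corollaries 3 and~4). For the first part, they keep the sample mean inside a four-index covariance, which they expand into 32 terms. For the second, they take a central limit theorem from the Berry--Esseen theory of \citet{chenshao}.

The shortest existing route that we know also has two stages. One first replaces the sample mean by its expectation and bounds covariances, as is usual for network variance estimators \citep[e.g.,][]{kms,leung}. One then proves a normal approximation theorem as in \citet[Section~3.2]{ross}, which requires the solution of Stein's equation, bounds on its derivatives, and a variance calculation of its own. For centered outcomes, \citet{zhang} and \citet{cai} treat a closely related self-normalized sum directly, obtaining Berry--Esseen bounds by considerably longer arguments.

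In this paper, one variance calculation serves both stages, and Stein's equation disappears. The oracle estimator, recentered at the true mean, is a quadratic form that also appears in the derivative of the characteristic function of the sample mean. Once this form is known to concentrate, normality follows from one Taylor expansion. The ingredients are classical, and our contribution is their reduction to Lemmas \ref{lem:count} and~\ref{lem:clt} below. The quadratic form is familiar in Stein's method \citep{stein,chenshao}, and \citet[Lemma~4.1]{zhang} bounds the variance of a truncated version. The use of the derivative of the characteristic function follows \citet{tikhomirov} and \citet{bolthausen}; \citet{rollin} applies it to local dependence. Beyond elementary inequalities, we use only L\'evy's continuity theorem and Slutsky's theorem.

One correction is unavoidable. ACZ allow the outcomes to have different means, and in that generality their Proposition~1 and Corollaries 1 and~3 are false (Section~\ref{sec:app}). The cause is a bias term that is known in related settings \citep{leung,kuriksha,yap}. We work under ACZ's assumptions and keep this term, so we obtain consistency in every case in which it holds. Our numbering of their results, and this correction, refer to the 2016 preprint and not to the later journal article \citep{acz18}.

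\section{Setting}

Let $\G$ be a finite simple graph with a real random variable $X_i$ at each vertex.

\begin{definition}[Dependency graph]\label{def:dep}
We call $\G$ a dependency graph if $(X_i)_{i\in C}$ and $(X_j)_{j\in C'}$ are independent whenever the vertex sets $C$ and $C'$ are disjoint and no edge joins them.
\end{definition}

Suppose that $\G$ is a dependency graph and that vertices $1,\dots,n$ are sampled. Write $\Ao$ for the adjacency matrix of the subgraph they induce. The analyst sees $X_1,\dots,X_n$, the degrees $d_1,\dots,d_n$ in $\G$, and a subset $\mathcal{E}_R$ of the edges between sampled vertices. The graph, the sampled set and $\mathcal{E}_R$ are nonrandom, and everything may vary with $n$. Put
\[
\mu_i=\E X_i,\qquad \mu=\frac1n\sum_{i=1}^n\mu_i,\qquad \Xb=\frac1n\sum_{i=1}^nX_i,\qquad s_n^2=n\var(\Xb).
\]
The target of inference is $\mu$. The following is ACZ's Assumption~2, without the requirement that the graphs be nested.

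\begin{assumption}[Asymptotic scaling]\label{as:scale}
There are constants $c_1,c_2,c_3\in(0,\infty)$ such that $s_n^2\to c_3$ and, for all $n$ and $i\le n$, we have $|X_i-\mu|\le c_1$ almost surely and $\sum_j\Ao_{ij}\le c_2$.
\end{assumption}

Let $\K=\I+\Ao$, and let $N_i=\{j:\K_{ij}=1\}$ consist of $i$ and its sampled neighbors. Then $|N_i|\le D$, where $D=1+c_2$. Since nonadjacent outcomes are independent,
\begin{equation}\label{eq:s}
s_n^2=\frac1n\sum_{i,j}\K_{ij}\cov(X_i,X_j)\le c_1^2D.
\end{equation}

\section{Variance estimation}

We use ACZ's notion of compatibility, and give a name to the property they require of a variance estimator.

\begin{definition}[Compatibility]
The adjacency matrix $\A$ of a simple graph on $\{1,\dots,n\}$ is compatible if the graph contains $\mathcal{E}_R$ and $\sum_j\A_{ij}\le d_i$ for every $i$.
\end{definition}

\begin{definition}[Conservative estimator]
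An estimator $\Vh$ is conservative if $\Pr(s_n^2-n\Vh>\epsilon)\to0$ for every $\epsilon>0$.
\end{definition}

For a family of estimators $\Vh(\A)$, the oracle estimator is $\Vh(\Ao)$, and $\Vh(\A^m)$ denotes the maximum over compatible $\A$. Because $\Ao$ is compatible, $\Vh(\A^m)\ge\Vh(\Ao)$.

Let $\bu$ and $\br$ be the vectors with entries $u_i=X_i-\mu$ and $r_i=X_i-\Xb$. For an $n\times n$ matrix $\B$, define
\[
Q_\B=\frac1n\,\bu'\B\bu,\qquad \Qh_\B=\frac1n\,\br'\B\br .
\]
Errors will be measured by $\eta_n=c_1^2D^{3/2}/\sqrt n$, which tends to zero.

\begin{lemma}\label{lem:count}
Let Assumption~\ref{as:scale} hold, and let $\B$ be nonrandom and symmetric with $0\le\B_{ij}\le\K_{ij}$. Then
\[
\E|Q_\B-\E Q_\B|\le2\eta_n\qquad\text{and}\qquad \E|\Qh_\B-Q_\B|\le3\eta_n .
\]
\end{lemma}

\begin{proof}
The sum $nQ_\B$ has one term $\B_{ij}u_iu_j$ for each of the at most $nD$ ordered pairs with $\K_{ij}=1$. By Definition~\ref{def:dep}, the term $(i,j)$ is independent of the term $(k,l)$ unless $k$ or $l$ lies in $N_i\cup N_j$. For fixed $(i,j)$, this leaves at most $2\cdot2D\cdot D$ terms $(k,l)$. Each covariance is at most $c_1^4$, so
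\[
\var(Q_\B)\le n^{-2}\cdot nD\cdot4D^2\cdot c_1^4=4\eta_n^2 ,
\]
which gives the first bound. For the second, $\bu-\br=(\Xb-\mu)\one$ and $|u_i+r_i|\le3c_1$, so
\[
|Q_\B-\Qh_\B|=\frac1n\bigl|(\bu-\br)'\B(\bu+\br)\bigr|\le3c_1D\,|\Xb-\mu| .
\]
Finally, $\E|\Xb-\mu|\le s_n/\sqrt n\le c_1\sqrt{D/n}$ by \eqref{eq:s}.
\end{proof}

\subsection{General case}

ACZ's general estimator and the bias term associated with its oracle version are
\[
\Vh_1(\A)=\frac1{n^2}\,\br'(\I+\A)\br,\qquad b_n=\frac1n\sum_{i,j}\K_{ij}(\mu_i-\mu)(\mu_j-\mu).
\]

\begin{proposition}\label{prop:oracle}
Under Assumption~\ref{as:scale},
\[
\E\bigl|n\Vh_1(\Ao)-n\var(\Xb)-b_n\bigr|\le5\eta_n .
\]
Hence $n\Vh_1(\Ao)-n\var(\Xb)\to0$ in probability if and only if $b_n\to0$. In particular, the oracle estimator is consistent when the outcomes have a common mean.
\end{proposition}

\begin{proof}
We have $n\Vh_1(\Ao)=\Qh_\K$. Since $\E[u_iu_j]=\cov(X_i,X_j)+(\mu_i-\mu)(\mu_j-\mu)$, equation \eqref{eq:s} gives $\E Q_\K=s_n^2+b_n$. Now add the two bounds of Lemma~\ref{lem:count}. The equivalence follows from Markov's inequality, because $b_n$ is nonrandom.
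\end{proof}

Since $\Vh_1(\A^m)\ge\Vh_1(\Ao)$, we obtain the following at once.

\begin{corollary}\label{cor:max}
If Assumption~\ref{as:scale} holds and $\liminf b_n\ge0$, then $\Vh_1(\A^m)$ is conservative.
\end{corollary}

\subsection{Bounds under homoskedasticity}

ACZ's other estimators are designed for outcomes with equal variances. They need no condition on the means.

\begin{assumption}[Homoskedasticity]\label{as:hom}
For each $n$, the outcomes $X_1,\dots,X_n$ have a common variance $\sigma^2$.
\end{assumption}

With $\hat\sigma^2=n^{-1}\sum_ir_i^2=\Qh_\I$, the estimators are
\[
\Vh_2(\A)=\frac{\hat\sigma^2}{n^2}\,\one'(\I+\A)\one,\qquad
\Vh_2'=\frac{\hat\sigma^2}{n^2}\sum_i\bigl(1+\min\{d_i,n-1\}\bigr).
\]

\begin{proposition}\label{prop:hom}
Under Assumptions \ref{as:scale} and~\ref{as:hom}, the estimators $\Vh_2(\Ao)\le\Vh_2(\A^m)\le\Vh_2'$ are all conservative.
\end{proposition}

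\begin{proof}
The ordering holds because $\Ao$ is compatible and row $i$ of a compatible matrix sums to at most $\min\{d_i,n-1\}$. Put $\kappa=n^{-1}\one'\K\one\le D$. By \eqref{eq:s} and the Cauchy--Schwarz inequality, $s_n^2\le\kappa\sigma^2\le\kappa\,\E Q_\I$. Therefore
\[
s_n^2-n\Vh_2(\Ao)\le\kappa\,(\E Q_\I-\Qh_\I),
\]
and the right side tends to zero in probability by Lemma~\ref{lem:count}.
\end{proof}

\section{Wald-type confidence intervals}

The concentration of $Q_\K$ also yields the central limit theorem. Below, $\im$ is the imaginary unit.

\begin{lemma}\label{lem:clt}
Under Assumption~\ref{as:scale}, $W=\sqrt n\,(\Xb-\mu)$ converges in distribution to $N(0,c_3)$.
\end{lemma}

\begin{proof}
Subtracting $\mu_j$ from each $X_j$ changes neither $W$ nor the dependency graph, and at worst doubles $c_1$. So assume that all means are zero. Put $S_j=n^{-1/2}\sum_{k\in N_j}X_k$. Then $n^{-1/2}\sum_jX_jS_j=Q_\K$ and $\E Q_\K=s_n^2$.

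The variable $X_j$ has mean zero and is independent of $W-S_j$. Hence, for real $t$,
\[
0=\frac1{\sqrt n}\sum_j\E\bigl[X_je^{-\im tS_j}e^{\im tW}\bigr]=\E\bigl[(W-\im tQ_\K)e^{\im tW}\bigr]+R(t),
\]
where $R(t)$ is the error from replacing each $e^{-\im tS_j}$ by $1-\im tS_j$. These two quantities differ by at most $t^2S_j^2/2\le t^2c_1^2D^2/(2n)$, so $|R(t)|\le t^2c_1^3D^2/(2\sqrt n)$. Using Lemma~\ref{lem:count} to replace $Q_\K$ by its mean, we get
\begin{equation}\label{eq:cf}
\Bigl|\E\bigl[(W-\im ts_n^2)e^{\im tW}\bigr]\Bigr|\le2\eta_n|t|+\frac{c_1^3D^2t^2}{2\sqrt n}.
\end{equation}
The function $g_n(t)=e^{s_n^2t^2/2}\,\E e^{\im tW}$ has $g_n(0)=1$, and its derivative is $\im e^{s_n^2t^2/2}$ times the expectation in \eqref{eq:cf}. Thus $g_n'\to0$ uniformly on bounded intervals, and so $g_n(t)\to1$. That is, $\E e^{\im tW}\to e^{-c_3t^2/2}$ for every $t$. By L\'evy's continuity theorem, pointwise convergence to the characteristic function of $N(0,c_3)$ implies convergence in distribution to that law.
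\end{proof}

Fix $\alpha\in(0,1)$, and let $z=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function. The Wald-type interval based on $\Vh$ is $\Xb\pm z\Vh^{1/2}$, with a negative estimate replaced by zero. We call it \emph{valid} if its probability of containing $\mu$ has limit inferior at least $1-\alpha$.

\begin{proposition}\label{prop:wald}
Under Assumption~\ref{as:scale}, the interval based on any conservative estimator is valid.
\end{proposition}

\begin{proof}
For $0<v<c_3$, the coverage probability is at least
\[
\Pr\bigl(|W|\le z\sqrt v\bigr)-\Pr\bigl(n\Vh<v\bigr).
\]
The first term tends to $2\Phi(z\sqrt{v/c_3})-1$ by Lemma~\ref{lem:clt}. The second tends to zero because $\Vh$ is conservative and $s_n^2\to c_3$. Let $v$ increase to $c_3$.
\end{proof}

Combining this with Corollary~\ref{cor:max} and Proposition~\ref{prop:hom} completes the proof of the main result.

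\begin{corollary}\label{cor:main}
Let Assumption~\ref{as:scale} hold.
\begin{enumerate}
\item[(a)] If $\liminf b_n\ge0$, and in particular if the means are equal, the interval based on $\Vh_1(\A^m)$ is valid.
\item[(b)] If Assumption~\ref{as:hom} holds, the intervals based on $\Vh_2(\A^m)$ and $\Vh_2'$ are valid, whatever the means.
\end{enumerate}
\end{corollary}

When $b_n\to0$, Proposition~\ref{prop:oracle}, Lemma~\ref{lem:clt} and Slutsky's theorem also show that the coverage of the interval based on $\Vh_1(\Ao)$ tends to exactly $1-\alpha$.

\section{Application: outcomes with unequal means}\label{sec:app}

Nothing above depends on this section. We first show that the conditions on $b_n$ cannot simply be deleted. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform random signs, and set
\[
X_i=\sqrt3\,(-1)^i+\varepsilon_i+\varepsilon_{i+1},\qquad i=1,\dots,n.
\]
Take $\G$ to be the path through $1,\dots,n$, with every edge observed. These graphs are nested. They are dependency graphs, since disjoint nonadjacent vertex sets involve disjoint sets of signs. The observed edges exhaust the degrees, so $\Ao$ is the only compatible matrix.

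Here $s_n^2=(4n-2)/n\to4$, and Assumption~\ref{as:scale} holds. Since $\mu=O(1/n)$,
\[
b_n=\frac{3n-6(n-1)}{n}+O(1/n)\to-3 .
\]
By Proposition~\ref{prop:oracle}, $n\Vh_1(\A^m)=n\Vh_1(\Ao)$ tends in probability to $1$ instead of $4$. By Lemma~\ref{lem:clt} and Slutsky's theorem, the coverage tends to $2\Phi(z/2)-1$, which is about $67\%$ for a nominal $95\%$ interval. This contradicts Proposition~1 and Corollaries 1 and~3 of ACZ as printed. The step that fails in their proof is the claim of asymptotic unbiasedness. The mechanism, a negative direction of the matrix $\K$, is the one characterized by \citet{yap}.

The analyst can recover ACZ's coverage claim, with no condition on the means, by discarding the observed edges. We prove this by comparing $\Vh_1(\A^m)$ with a degree-weighted sum of squares. Such weighting is a known way to obtain conservative estimators \citep[e.g.,][]{yuan}, but we have not seen the comparison elsewhere.

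\begin{proposition}\label{prop:sort}
If Assumption~\ref{as:scale} holds and $\mathcal{E}_R$ is empty, then $\Vh_1(\A^m)$ is conservative and its interval is valid, whatever the means.
\end{proposition}

\begin{proof}
Put $w_i=|N_i|$ and $\Vh_3=n^{-2}\sum_iw_ir_i^2$. Since $2\cov(X_i,X_j)\le\E u_i^2+\E u_j^2$, equation \eqref{eq:s} gives $s_n^2\le n^{-1}\sum_iw_i\E u_i^2$. Lemma~\ref{lem:count} with $\B=\operatorname{diag}(w_i/D)$ then shows that $\Vh_3$ is conservative. By Proposition~\ref{prop:wald}, it suffices to find, for each realization, a compatible $\A$ with
\begin{equation}\label{eq:sort}
\br'(\I+\A)\br\ge\sum_iw_ir_i^2-6c_1^2D^3 .
\end{equation}

For each positive integer $w\le D$, sort the units with $w_i=w$ by their outcomes. Cut the list into consecutive blocks of size $w$, leaving fewer than $w$ units over. Make each block a clique, and leave the remaining units isolated. Unit $i$ then has degree at most $w_i-1\le d_i$, so the resulting $\A$ is compatible.

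A block $C$ of size $w$ contributes to the left side of \eqref{eq:sort} the amount
\[
\Bigl(\sum_{i\in C}r_i\Bigr)^2=w\sum_{i\in C}r_i^2-\sum_{i,j\in C,\ i<j}(X_i-X_j)^2 .
\]
Because the list is sorted, the ranges of the blocks of size $w$ sum to at most $2c_1$. Their subtracted terms therefore total at most $\binom w2(2c_1)^2\le2c_1^2D^2$. Each leftover unit contributes $r_i^2$ in place of $wr_i^2$. As $r_i^2\le4c_1^2$, these units together lose at most $4c_1^2D^2$. Summing over the at most $D$ values of $w$ gives \eqref{eq:sort}.
\end{proof}

\section{Discussion}

We have derived consistency, asymptotic normality and conservative coverage from the concentration of one quadratic form. Unlike the longer arguments of \citet{chenshao} and \citet{zhang}, the proof does not give a Berry--Esseen bound, and ACZ's result does not require one.

Two extensions of Propositions \ref{prop:oracle} and~\ref{prop:wald}, Lemma~\ref{lem:clt} and Corollary~\ref{cor:main}(a) need no new argument. (i) The degrees may grow. Both $\eta_n$ and the right side of \eqref{eq:cf} vanish when $D=o(n^{1/4})$, so these results persist as long as $s_n^2\to c_3$. (ii) Boundedness may be replaced by $\E u_i^4\le c_1^4$. In that case \eqref{eq:s} still holds, and H\"older's and Minkowski's inequalities supply the three other bounds that were used:
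\[
|\cov(u_iu_j,u_ku_l)|\le c_1^4,\qquad \E\bigl|(\Xb-\mu)(u_i+r_i)\bigr|\le\frac{3c_1s_n}{\sqrt n},\qquad \E\bigl[|X_j|S_j^2\bigr]\le\frac{c_1^3D^2}{n}.
\]
The last of these applies after the centering in the proof of Lemma~\ref{lem:clt}.

\end{document}
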